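\documentclass[conference,a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PW}{\mathcal{PW}}
\newcommand{\BP}{\mathcal{BP}}
\newcommand{\Radon}{\mathcal{R}}

\begin{document}

\title{Irregular Sampling of the Radon Transform\\ via Jensen's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sampling theorem of Wiese and
Demaret. The theorem concerns bandpass functions whose Radon transforms have
finite dimensional angular dependence, sampled on the product of a uniformly
discrete radial set and an angular set of sampling. The samples determine the
function if the Beurling-Malliavin density of the radial set exceeds the
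Nyquist rate, and they do so stably if its frame density exceeds that rate.
We derive both statements from Jensen's formula on a disc, without quoting
any density theorem.
\end{abstract}

\section{Introduction}
How densely must a tomographic scan be sampled in order to determine the
object? For functions with spectrum in an annulus $r\le|\xi|\le R$ and with
finitely many angular degrees of freedom, Wiese and
Demaret~\cite[Thm.~5]{WD} gave an answer for irregular product grids. If the
angles resolve the angular space and the radial positions are uniformly
discrete, then a radial density above $R/\pi$ suffices. Depending on the
notion of density, one obtains uniqueness or stability.

Their proof combines an isomorphism theorem and a range theorem for the Radon
transform with three quoted results: a theorem on tensor products of frames,
the density theorem of Beurling and Malliavin, and that of Jaffard. Nearly
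all of the difficulty lies in the last two.

Here we prove the whole statement from one local inequality, which is
Jensen's formula together with the concavity of the logarithm. Applied to a
function minus its local interpolation polynomial, it gives stability.
Applied to the function itself, it gives uniqueness. The other tools are
Plancherel's theorem, the mean value inequality, Lagrange's interpolation
formula and basic integration theory.

Section~\ref{sec:related} compares the argument with earlier ones.
Section~\ref{sec:sampling} contains the local inequality and its two
applications. In Section~\ref{sec:radon} we set up the Radon transform, and
in Section~\ref{sec:main} we state and prove the sampling theorem.

\section{Motivation and Related Work}\label{sec:related}
Only the sufficiency halves of the two density theorems enter
\cite[Thm.~5]{WD}. The fair comparison is therefore with the known proofs of
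these halves, neither of which needs the Beurling-Malliavin multiplier
theorem.

The sufficiency half of Jaffard's theorem~\cite{Jaffard} goes back to Duffin
and Schaeffer~\cite{DS}. The standard route is that of
Beurling~\cite{Beurling}. A compactness argument reduces sampling of bounded
functions to uniqueness for all weak limits of translates of the set, which
follows from Jensen's formula. A second argument transfers the result to
$L^2$; this step was simplified by Olevskii and Ulanovskii~\cite{OU1}.
Another approach of theirs~\cite{OU2} combines perturbation results with a
duality between sampling and interpolation. Gr\"ochenig's
proof~\cite{Groechenig} is direct and, like ours, ends by absorbing an
approximation error, but it requires the maximal gap to be less than $\pi/R$.
Closest in spirit is the work of Berndtsson and Ortega-Cerd\`a~\cite{BOC},
who obtain $L^2$ sampling inequalities in weighted spaces of analytic
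functions by averaging the counting measure over discs.

Our proof of stability keeps the classical zero count but applies it after
subtracting a Lagrange polynomial. We are not aware of an earlier use of this
step for the present purpose. It removes the weak limits and the transfer
between norms, and it needs neither perturbation nor duality. It also yields
an explicit constant; compare the qualitative statement
in~\cite[Thm.~3.1]{RS}.

The sufficiency half of the Beurling-Malliavin theorem~\cite{BM} has several
proofs, which also cover sets that are not uniformly discrete.
Koosis~\cite[Ch.~IX]{Koosis} uses a Jensen formula for confocal ellipses.
Makarov and Poltoratski~\cite[Sec.~3]{MP} first bound the upper density, then
select intervals with bounded overlap, and finally apply weak type estimates
for Hilbert transforms. Closest to ours is the argument of Beurling and
Malliavin as presented by Kahane~\cite{Kahane} and used by
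Eremenko~\cite{Eremenko}. The idea of integrating Jensen's formula over the
center of the disc, which gives~\eqref{eq:crowded} below, comes from there.

For uniqueness, our contribution is thus a shortening. Uniform discreteness
lets us confine the integration to the interval under study. One stopping
rule, a discrete form of the rising sun construction, then produces exactly
the function required by the definition of density in~\cite{WD}. No covering
lemma, separate upper density theorem, or equivalence between definitions of
the density is needed.

\section{Sampling Theory for Bandlimited Functions}\label{sec:sampling}
We use $(\F f)(\xi)=\int f(x)e^{-ix\cdot\xi}\,dx$ and write $\|\cdot\|$ for
$L^2$-norms. Throughout, $0<r<R$ and
\[
\nu=R/\pi .
\]

\begin{definition}[Function spaces]
The spaces $\PW_R(\R^d)$ and $\BP_{rR}(\R^d)$ consist of those
$f\in L^2(\R^d)$ for which $\F f$ vanishes almost everywhere outside
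$\{|\xi|\le R\}$ and $\{r\le|\xi|\le R\}$, respectively.
\end{definition}

Each $g\in\PW_R(\R)$ is identified with the entire function
$g(z)=\frac1{2\pi}\int_{-R}^R(\F g)(\sigma)e^{i\sigma z}\,d\sigma$. The
Cauchy-Schwarz inequality and Plancherel's theorem give
\begin{align}
|g(x+iy)|&\le \sqrt{\nu}\,e^{R|y|}\|g\|,\label{eq:sup}\\
\|g(\cdot+iy)\|&\le e^{R|y|}\|g\|.\label{eq:line}
\end{align}

In this section $\Lambda\subset\R$ is \emph{uniformly discrete}: distinct
points are at distance at least $\delta>0$. We put
$N_\Lambda(t)=\#(\Lambda\cap(0,t])$ for $t\ge0$ and
$N_\Lambda(t)=-\#(\Lambda\cap[t,0))$ for $t<0$. The following densities are
those of~\cite{WD}.

\begin{definition}[Densities]
The Beurling-Malliavin density $D_{bm}(\Lambda)$ is the infimum of all
$c\ge0$ for which some $h\in C^1(\R)$ satisfies
\begin{equation}\label{eq:bm}
0\le h'\le c,\qquad
\int_\R\frac{|N_\Lambda(t)-h(t)|}{1+t^2}\,dt<\infty .
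\end{equation}
The frame density $D_f(\Lambda)$ is the supremum of all $c\ge0$ for which
$N_\Gamma(t)-ct$ is bounded for some $\Gamma\subset\Lambda$.
\end{definition}

For $\rho>0$, $x\in\R\setminus\Lambda$ and an entire function $F$, let
\begin{align*}
J_\rho(x)&=\sum_{\lambda\in\Lambda}\log^+\frac{\rho}{|x-\lambda|}\\
&=\int_0^\rho\#(\Lambda\cap[x-t,x+t])\,\frac{dt}{t},\\
M_\rho F(x)&=\frac1{2\pi}\int_0^{2\pi}
|F(x+\rho e^{i\phi})|\,e^{-R\rho|\sin\phi|}\,d\phi .
\end{align*}

\begin{lemma}[Local inequality]\label{lem:local}
If $x\in\R\setminus\Lambda$ and the entire function $F$ vanishes on
$\Lambda\cap(x-\rho,x+\rho)$, then
\[
|F(x)|\le e^{2\nu\rho-J_\rho(x)}\,M_\rho F(x).
\]
\end{lemma}
\begin{proof}
We may assume $F(x)\ne0$. The mean of $R\rho|\sin\phi|$ is $2\nu\rho$.
Jensen's formula and the concavity of the logarithm therefore give
\begin{align*}
\log|F(x)|+J_\rho(x)
&\le\frac1{2\pi}\int_0^{2\pi}\log|F(x+\rho e^{i\phi})|\,d\phi\\
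&\le 2\nu\rho+\log M_\rho F(x).\qedhere
\end{align*}
\end{proof}

An arbitrary function can be made to satisfy the hypothesis of the lemma by
subtracting a polynomial, and that polynomial is controlled by the nearby
samples. This gives stability.

\begin{thm}[Stability]\label{thm:stable}
If $\Lambda$ is uniformly discrete and $D_f(\Lambda)>\nu$, there are $A,B>0$
such that, for all $g\in\PW_R(\R)$,
\[
A\|g\|^2\le\sum_{\lambda\in\Lambda}|g(\lambda)|^2\le B\|g\|^2 .
\]
\end{thm}
\begin{proof}
The upper bound is the Plancherel-P\'olya inequality, with its usual proof.
The open discs of radius $\delta/2$ about the points of $\Lambda$ are
disjoint, so the mean value inequality and~\eqref{eq:line} give
\[
\sum_{\lambda}|g(\lambda)|^2
\le\frac{4}{\pi\delta^2}\int_{-\delta/2}^{\delta/2}\!\|g(\cdot+iy)\|^2dy
\le\frac{4e^{R\delta}}{\pi\delta}\|g\|^2 .
\]

For the lower bound we may pass to a subset and assume
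$|N_\Lambda(t)-ct|\le K$ for all $t$, where $c>\nu$. Every interval
$[x-t,x+t]$ then contains at least $2ct-2K$ points of $\Lambda$. Fix
$\rho\ge1$ so large that
\begin{equation}\label{eq:rho}
2c(\rho-1)-2K\log\rho\ge2\nu\rho+\log2 .
\end{equation}
The left side is $\int_1^\rho(2ct-2K)\,dt/t\le J_\rho(x)$. Hence the factor
$e^{2\nu\rho-J_\rho(x)}$ in Lemma~\ref{lem:local} is at most $1/2$ for every
$x\notin\Lambda$.

Given such an $x$, let $\lambda_1<\dots<\lambda_n$ be the points of $\Lambda$
in $(x-\rho,x+\rho)$; here $n\ge1$ because $J_\rho(x)>0$. Put
$S(x)=(\sum_j|g(\lambda_j)|^2)^{1/2}$ and
\[
p(z)=\sum_{j=1}^n g(\lambda_j)\prod_{k\ne j}
\frac{z-\lambda_k}{\lambda_j-\lambda_k}.
\]
For $|z-x|\le\rho$ we have $|z-\lambda_k|\le2\rho$, while
$|\lambda_j-\lambda_k|\ge\delta|j-k|$. On this disc, therefore,
\begin{align*}
|p(z)|&\le S(x)\sum_{j=1}^n\frac{(2\rho/\delta)^{n-1}}{(j-1)!\,(n-j)!}\\
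&=S(x)\frac{(4\rho/\delta)^{n-1}}{(n-1)!}\le e^{4\rho/\delta}S(x).
\end{align*}
Lemma~\ref{lem:local} applies to $g-p$ and gives
$|g(x)-p(x)|\le\frac12M_\rho g(x)+\frac12M_\rho p(x)$. Thus
\begin{equation}\label{eq:pointwise}
|g(x)|\le\tfrac12M_\rho g(x)+\tfrac32e^{4\rho/\delta}S(x).
\end{equation}
By Minkowski's integral inequality and~\eqref{eq:line},
$\|M_\rho g\|\le\|g\|$. Also $\|S\|^2=2\rho\sum_\lambda|g(\lambda)|^2$.
Taking norms in~\eqref{eq:pointwise} and absorbing the first term on the
right, we obtain
\begin{equation}\label{eq:explicit}
\|g\|^2\le18\rho\,e^{8\rho/\delta}\sum_{\lambda\in\Lambda}|g(\lambda)|^2,
\end{equation}
which is the lower bound.
\end{proof}

If $g$ already vanishes on $\Lambda$, no polynomial is needed. We then use
the lemma with radii of all sizes.

\begin{thm}[Uniqueness]\label{thm:unique}
If $\Lambda$ is uniformly discrete and some nonzero $g\in\PW_R(\R)$ vanishes
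on $\Lambda$, then $D_{bm}(\Lambda)\le\nu$.
\end{thm}
\begin{proof}
By~\eqref{eq:sup} we may scale $g$ so that $|g(x+iy)|\le e^{R|y|}$. Then
$w=-\log|g|\ge0$ on $\R$ and $M_\rho g\le1$, so Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:J}
J_\rho(x)\le2\nu\rho+w(x)\qquad(\rho>0,\ x\notin\Lambda).
\end{equation}
We also need the classical fact that
\begin{equation}\label{eq:log}
\int_\R\frac{w(t)}{1+t^2}\,dt<\infty .
\end{equation}
To recall its proof, let $F(z)=e^{iRz}g(z)$ and choose $\beta>0$ with
$F(i\beta)\ne0$. The function $G(\zeta)=F(i\beta\frac{1+\zeta}{1-\zeta})$
satisfies $|G|\le1$ in the unit disc. By Jensen's formula, the mean of
$-\log|G|$ over $|\zeta|=\tau<1$ is at most $-\log|G(0)|$. As $\tau\to1$,
Fatou's lemma gives the same bound for
$\frac{\beta}{\pi}\int_\R w(t)(\beta^2+t^2)^{-1}dt$, and~\eqref{eq:log}
follows.

Fix $c>\nu$. We construct a function $h$ satisfying~\eqref{eq:bm}.

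\emph{Step 1: Intervals with many points.}
Call an interval $I$ of length $L>0$ \emph{crowded} if
$\#(\Lambda\cap I)\ge c(L-1)$. For such an interval take
$\rho=\varepsilon L$, where $\varepsilon=\delta(c-\nu)/4$. At most
$2(\rho/\delta+1)=\frac12(c-\nu)L+2$ points of $\Lambda\cap I$ lie within
distance $\rho$ of an endpoint. Each of the others contributes
$\int_\R\log^+(\rho/|x|)\,dx=2\rho$ to $\int_IJ_\rho$.
Integrating~\eqref{eq:J} over $I$ yields
\[
2\rho\Bigl(c(L-1)-\tfrac12(c-\nu)L-2\Bigr)\le2\nu\rho L+\int_Iw .
\]
Since $\rho=\varepsilon L$, this rearranges to
\begin{equation}\label{eq:crowded}
L^2\le\int_IW,\qquad W=\frac{w+2\varepsilon(c+2)}{\varepsilon(c-\nu)} .
\end{equation}
By~\eqref{eq:log} there is an integer $t_0\ge1$ with
$\int_{t_0}^\infty W(t)t^{-2}dt\le1/4$. Every crowded interval $(a,b]$ with
$a\ge t_0$ then satisfies
\begin{equation}\label{eq:short}
\Bigl(\frac{b-a}{b}\Bigr)^2\le\int_a^b\frac{W(t)}{t^2}\,dt\le\frac14,
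\quad\text{so}\quad b\le2a .
\end{equation}

\emph{Step 2: Construction of $h$.}
Given $t_k$, let $t_{k+1}$ be the least integer $b>t_k$ with
\[
\#(\Lambda\cap(t_k,b])\le c(b-t_k).
\]
It exists because $(t_k,2t_k+1]$ is not crowded, by~\eqref{eq:short}. The
interval $I_k=(t_k,t_{k+1}]$ is crowded. This is trivial if $|I_k|=1$, and
otherwise it holds because $b=t_{k+1}-1$ was rejected.

Put $N=N_\Lambda-N_\Lambda(t_0)$. Let $H$ be the continuous function on
$[0,\infty)$ that vanishes on $[0,t_0]$, equals $N$ at every $t_k$, and is
affine on every $I_k$. Its slopes lie in $[0,c]$. As $N$ and $H$ are
nondecreasing and agree at the endpoints of $I_k$, we have
$|N-H|\le c|I_k|$ on $I_k$. Both parts of~\eqref{eq:short} now give
\[
\int_{I_k}\frac{|N-H|}{t^2}\,dt
\le\frac{c|I_k|^2}{t_kt_{k+1}}
\le\frac{2c|I_k|^2}{t_{k+1}^2}
\le2c\int_{I_k}\frac{W}{t^2}\,dt .
\]
Summing over $k$ shows that $|N_\Lambda-H|/(1+t^2)$ is integrable on
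$[0,\infty)$.

The same construction for $g(-x)$ and $-\Lambda$ yields a function
$\widetilde H$, and we set $H(t)=-\widetilde H(-t)$ for $t<0$. Then
$|N_\Lambda-H|/(1+t^2)$ is integrable on $\R$. Finally,
$h(t)=\int_t^{t+1}H$ is of class $C^1$, with $0\le h'\le c$ and
$|h-H|\le c$. So~\eqref{eq:bm} holds, and $D_{bm}(\Lambda)\le c$ for every
$c>\nu$.
\end{proof}

\section{Radon Transform of Bandpass Functions}\label{sec:radon}
The setting and the computation in this section are those of~\cite{WD}. We
index lines by $s\in\R$ and $\theta\in[0,\pi]$, and put
$e_\theta=(\cos\theta,\sin\theta)$. For a Schwartz function $f$, the value
$(\Radon f)(s,\theta)$ is the integral of $f$ over the line
$x\cdot e_\theta=s$. Fubini's theorem gives the slice formula
\begin{equation}\label{eq:slice}
(\F_s\Radon f)(\sigma,\theta)=(\F f)(\sigma e_\theta),
\end{equation}
where $\F_s$ acts on the first variable. For $f\in\BP_{rR}(\R^2)$ this
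formula defines $\Radon f$. In polar coordinates,
\[
\|f\|^2=\frac1{4\pi^2}\int_0^\pi\!\!\int_\R
|(\F f)(\sigma e_\theta)|^2\,|\sigma|\,d\sigma\,d\theta .
\]
Without the factor $|\sigma|$, the double integral equals
$2\pi\|\Radon f\|^2$, with the norm of $L^2(\R\times[0,\pi])$. Only
$r\le|\sigma|\le R$ contributes, so
\begin{equation}\label{eq:radon}
\frac{2\pi}{R}\|f\|^2\le\|\Radon f\|^2\le\frac{2\pi}{r}\|f\|^2 .
\end{equation}

Let $\G\subset L^2([0,\pi])$ be finite dimensional. To give point values a
meaning, we fix everywhere defined representatives $\gamma_1,\dots,\gamma_m$
of a basis. Let $\HH$ consist of all $f\in\BP_{rR}(\R^2)$ with
$\Radon f\in\BP_{rR}(\R)\otimes\G$, that is,
\begin{equation}\label{eq:form}
(\Radon f)(s,\theta)=\sum_{j=1}^m g_j(s)\gamma_j(\theta),
\qquad g_j\in\BP_{rR}(\R).
\end{equation}
The $g_j$ are unique and continuous, so~\eqref{eq:form} defines $\Radon f$ at
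every point. In~\cite{WD} the same space is written
$(\Radon^{-1}\circ\mathcal I)(\BP_{rR}(\R)\otimes\G)$, where $\mathcal I$
extends a function from the half circle to the full circle by the symmetry
$(s,\omega)\mapsto(-s,-\omega)$.

\section{Sampling Theorem for the Radon Transform}\label{sec:main}
A set $\Lambda_\omega\subset[0,\pi]$ is a \emph{set of uniqueness} for $\G$
if no nonzero element of $\G$ vanishes on it. It is a \emph{set of sampling}
for $\G$ if there are $A_\omega,B_\omega>0$ with
\begin{equation}\label{eq:angular}
A_\omega\|\gamma\|^2\le\sum_{\theta\in\Lambda_\omega}|\gamma(\theta)|^2
\le B_\omega\|\gamma\|^2\qquad(\gamma\in\G).
\end{equation}
For finite $\Lambda_\omega$ the two notions agree, because all norms on $\G$
are equivalent. The angular set in~\cite[Thm.~5]{WD} is taken to have both
properties, so the following statement contains that theorem in full.

\begin{thm}[Wiese and Demaret]\label{thm:main}
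Let $0<r<R$, let $\G\subset L^2([0,\pi])$ be finite dimensional, and let
$\HH$ be as above. Let $\Lambda_\omega$ be a set of uniqueness for $\G$, let
$\Lambda_s\subset\R$ be uniformly discrete, and put
$\Lambda=\Lambda_s\times\Lambda_\omega$. For $f\in\HH$ write
$\Radon_\Lambda f=(\Radon f)|_\Lambda$.
\begin{enumerate}
\item[(i)] If $D_{bm}(\Lambda_s)>R/\pi$, then $\Radon_\Lambda$ is injective.
\item[(ii)] If $D_f(\Lambda_s)>R/\pi$ and $\Lambda_\omega$ is a set of
sampling for $\G$ (which is automatic when it is finite), then
$\Radon_\Lambda\colon\HH\to l^2(\Lambda)$ is bounded and has a bounded
inverse on its range.
\end{enumerate}
\end{thm}
\begin{proof}
Let $f\in\HH$ and $g=\Radon f$. By~\eqref{eq:form},
$g(\cdot,\theta)\in\PW_R(\R)$ for every $\theta$, and $g(s,\cdot)\in\G$ for
every $s$.

(i) Suppose $g=0$ on $\Lambda$. By Theorem~\ref{thm:unique},
$g(\cdot,\theta)=0$ for each $\theta\in\Lambda_\omega$. Every $g(s,\cdot)$
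thus vanishes on $\Lambda_\omega$ and is zero. Then $f=0$
by~\eqref{eq:radon}.

(ii) Apply Theorem~\ref{thm:stable} to $g(\cdot,\theta)$ and sum over
$\theta\in\Lambda_\omega$. This places $\|\Radon_\Lambda f\|_{l^2}^2$ between
$A$ and $B$ times
\[
\int_\R\sum_{\theta\in\Lambda_\omega}|g(s,\theta)|^2\,ds .
\]
By~\eqref{eq:angular}, this integral lies between $A_\omega\|g\|^2$ and
$B_\omega\|g\|^2$. With~\eqref{eq:radon} we conclude that
\[
\frac{2\pi AA_\omega}{R}\|f\|^2\le\|\Radon_\Lambda f\|_{l^2}^2
\le\frac{2\pi BB_\omega}{r}\|f\|^2 .\qedhere
\]
\end{proof}

\section{Conclusion}
Both density conditions come from comparing the two terms in the exponent of
Lemma~\ref{lem:local}. For stability the comparison is made at one radius,
uniformly in the center. For uniqueness it is averaged over an interval, with
a radius proportional to its length.

The proof also makes the radial constants explicit. If $\Lambda_s$ has
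separation $\delta$ and contains a set $\Gamma$ with
$|N_\Gamma(t)-ct|\le K$ and $c>R/\pi$, then~\eqref{eq:explicit} allows
$A=e^{-8\rho/\delta}/(18\rho)$ for any $\rho\ge1$ satisfying~\eqref{eq:rho}.
We do not claim that this value is sharp.

\end{document}
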